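# Randomized implicit stochastic gradient descent for generalized linear models: exact Gaussian invariance and efficiency without strong convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a randomized form of implicit stochastic gradient descent (SGD) for generalized linear models (GLMs), in which a synthetic outcome replaces the fitted mean at the next iterate. First, in every canonical GLM the update leaves the normal distribution $\mathcal N(\theta^*,aI)$ exactly invariant, where $\theta^*$ is the true parameter and $a$ is the learning rate. This holds for every $a$ and every covariate distribution, and it gives unconditional stability without linearization. Second, averaging the iterates is efficient in finite samples. In well-specified logistic regression with $p$ covariates of norm at most $R$, one pass started near a point $m$, at cost $O_\varepsilon(p)$ per observation, has expected excess risk at most
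$$(1+\varepsilon)\frac{p}{2n}+C_\varepsilon\frac{R^2\|m-\theta^*\|^2\log(2n)}{n}$$
for every $n$. The term $p/2n$ is the asymptotic risk of maximum likelihood. The bound involves no smallest eigenvalue, no kurtosis and no factor exponential in $R\|\theta^*\|$. We prove a similar bound for Poisson regression. With a constant learning rate, averaged explicit and implicit SGD cannot guarantee better than $n^{-2/3}$, even in dimension one.

## 1. Introduction

Stochastic approximation (Robbins & Monro, 1951) finds the root of a function from noisy evaluations. Applied to the score of a statistical model, it gives SGD (Sakrison, 1965). In a canonical GLM the outcome $y$ has mean $h(x^\top\theta^*)$ given the covariate $x\in\mathbb R^p$, and the *explicit* and *implicit* updates are
$$\theta_t=\theta_{t-1}+a\,\big(y_t-h(x_t^\top\theta_{t-1})\big)x_t,\qquad \theta_t=\theta_{t-1}+a\,\big(y_t-h(x_t^\top\theta_{t})\big)x_t. \tag{1}$$
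Toulis, Rennie & Airoldi (2014) compared the two for learning rates of order $1/t$. In a linearized analysis they found the implicit update stable at any learning rate. They also found that both updates lose efficiency relative to the maximum likelihood estimator (MLE), and that good tuning requires the spectrum of the Fisher information. Their comparison raises a basic question. Can a procedure as cheap as SGD be stable, and as accurate as the MLE, however badly the problem is conditioned?

Averaging restores efficiency in the limit (Polyak & Juditsky, 1992; Toulis et al., 2016; Toulis & Airoldi, 2017). The finite-sample bounds of order $1/n$ for averaged SGD and its refinements, however, depend on strong convexity or a condition number (Bach, 2014; Frostig et al., 2015; Chen et al., 2026). Least squares is the exception. There Bach & Moulines (2013) showed that a constant learning rate with averaging has excess risk $O\big((p+R^2\|\theta_0-\theta^*\|^2)/n\big)$ at unit noise level. For other models the stationary mean of SGD is in general displaced by order $a$ (Dieuleveut et al., 2020; see also Babichev & Bach, 2018), so the average converges to the wrong point. Bach and Moulines treated logistic regression with a two-stage Newton scheme. Their bound multiplies $p/n$ by powers of a kurtosis and of a curvature ratio that can be exponential in $R\|\theta^*\|$.

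Better guarantees have needed more computation. Marteau-Ferey et al. (2019) analyze the regularized MLE. Chardon et al. (2024) and Lerasle & Roche (2026) analyze the MLE under regular or Gaussian designs. For logistic regression with arbitrary bounded covariates, Jézéquel et al. (2020) remove the exponential factor at cost $O(p^2)$ per step, and Mourtada & Gaïffas (2022) reach $O\big((p+R^2\|\theta^*\|^2)/n\big)$ by refitting the sample for each prediction. These last two methods tolerate misspecification, but their predictions do not come from a single parameter vector.

We answer the question for well-specified logistic and Poisson regression by changing the implicit update. Our contributions are as follows.

(i) We define a randomized implicit update (Algorithm 1) that is exactly reversible with respect to $\mathcal N(\theta^*,aI)$ in every canonical GLM. Its bias never exceeds the initial bias, at any learning rate (Theorem 4.1).

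(ii) We prove that its average attains the constant of the MLE, up to a factor arbitrarily close to one and an additive start-up term, at every sample size (Theorem 4.2). To our knowledge, no method with $O(p)$ cost per step was known to reach the rate $1/n$, up to logarithms, uniformly over bounded logistic designs with constants polynomial in $p$ and $R\|\theta^*\|$.

(iii) We show that neither update in (1) has such a guarantee at any constant learning rate (Proposition 5.1).

Several ingredients have precedents. Resampling given a sufficient statistic is classical (e.g., Diaconis & Sturmfels, 1998), and updates that contrast real and synthetic outcomes appear in contrastive divergence (Hinton, 2002). SGD has an approximately normal stationary law as $a\to0$ (Pflug, 1986). Discrete normal laws arise in up-and-down dose finding (Durham & Flournoy, 1994), and Liu et al. (2022) use lattice walks that preserve a Gaussian for vector balancing. Our analysis uses a forward–backward martingale decomposition in the manner of Lyons & Zheng (1988) and a localized PAC-Bayes argument (Catoni, 2007).

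The proofs of two lemmas are deferred to the end of the paper.

## 2. Randomized implicit stochastic approximation

We begin with a scalar step. Let $P_\eta(dy)=e^{\eta y-b(\eta)}\mu(dy)$ be a regular exponential family, with mean $h=b'$. For $z\in\mathbb R$ and $s>0$, define the probability measure
$$Q_{z,s}(dy)\propto \exp\big(zy-sy^2/2\big)\,\mu(dy).$$
Given an estimate $\eta$, an observation $y$ and a learning rate $s$, the randomized implicit step is
$$z=\eta+sy,\qquad \tilde y\sim Q_{z,s},\qquad \eta'=z-s\tilde y. \tag{2}$$
The ordinary implicit step is $\eta'=z-sh(\eta')$. Thus $\tilde y$ takes the place of the fitted mean at the next iterate.

**Theorem 2.1.** *Let $\eta\sim\mathcal N(\eta^*,s)$ and $y\sim P_{\eta^*}$ be independent. Then the pairs $(\eta,y)$ and $(\eta',\tilde y)$ are exchangeable, for every $s>0$ and every $\eta^*$.*

*Proof.* With respect to $dz\,\mu(dy)$, the joint density of $(z,y)$ is proportional to
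$$\exp\Big(-\frac{(z-sy-\eta^*)^2}{2s}+\eta^*y\Big)=\exp\Big(-\frac{(z-\eta^*)^2}{2s}\Big)\exp\Big(zy-\frac{sy^2}{2}\Big).$$
Hence $y$ has conditional law $Q_{z,s}$ given $z$. So $y$ and $\tilde y$ are conditionally i.i.d. given $z$, and the two pairs are $(z-sy,y)$ and $(z-s\tilde y,\tilde y)$. □

## 3. Preliminaries

In a canonical GLM, $y\mid x\sim P_{x^\top\theta^*}$. A known dispersion parameter can be absorbed by rescaling $y$. The excess log-loss of a parameter $\theta$ is
$$\mathcal R(\theta)=\mathbb E\,\mathrm{kl}(x^\top\theta^*,x^\top\theta),\qquad \mathrm{kl}(\eta^*,\eta)=\mathrm{KL}(P_{\eta^*}\|P_\eta)=\int_{\eta^*}^{\eta}\big(h(u)-h(\eta^*)\big)\,du .$$
Our efficiency results concern the two models in Table 1.

| model | $\mu(y)$ | $h(u)$ | $\tau(y)$ under $P_\eta$ |
|---|---|---|---|
| Logistic | $1$ on $\{0,1\}$ | $e^u/(1+e^u)$ | $h(\eta)(1-y)$ |
| Poisson | $1/y!$ on $\{0,1,\dots\}$ | $e^u$ | $h(\eta)$ |

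*Table 1. Two canonical GLMs and their discrete Stein kernels.*

**Proposition 3.1.** *In both models the following hold.*

*(a) $0<h'\le h$ and $h'(u+v)\le e^{|v|}h'(u)$. In particular, $h(u+v)\le e^vh(u)$ for $v\ge0$.*

*(b) If $y\sim P_\eta$, then $\mathbb E\tau(y)=h'(\eta)$, and for bounded $F$,*
$$\mathbb E\big[(y-h(\eta))F(y)\big]=\mathbb E\big[\tau(y)\big(F(y+1)-F(y)\big)\big].$$

*(c) The mean $h_s(z)$ of $Q_{z,s}$ satisfies $h\big(z-s/2-sh_s(z)\big)\le h_s(z)\le h(z)$.*

*Proof.* Part (a) follows from the formulas for $h$, which give $|h''|\le h'\le h$. Part (b) is immediate in the logistic model and is the identity of Chen (1975) in the Poisson model. For (c), the logistic model has $Q_{z,s}=P_{z-s/2}$. In the Poisson model $(y+1)Q_{z,s}(y+1)=e^{z-s/2-sy}Q_{z,s}(y)$. Summing over $y$ gives $h_s(z)=\mathbb E\,e^{z-s/2-s\tilde y}$ with $\tilde y\sim Q_{z,s}$. The upper bound follows from $\tilde y\ge0$ and the lower bound from Jensen's inequality. □

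### 3.1. Online learning of GLMs with randomized implicit updates

We observe i.i.d. pairs $(x_t,y_t)$ from the model. The distribution of $x_t$ is unknown.

**Definition 3.1.** *Randomized implicit SGD with center $m$ and learning rate $a>0$ draws $\theta_0\sim\mathcal N(m,aI)$. At step $t$ it sets $s_t=a\|x_t\|^2$ and $z_t=x_t^\top\theta_{t-1}+s_ty_t$, and then*
$$\tilde y_t\sim Q_{z_t,s_t},\qquad \theta_t=\theta_{t-1}+a\,(y_t-\tilde y_t)\,x_t. \tag{3}$$
*If $x_t=0$, it sets $\tilde y_t=y_t$.*

**Definition 3.2.** *Run $K\ge1$ copies $\theta^1_t,\dots,\theta^K_t$ of (3) from the same $\theta_0$ and on the same data, drawing their synthetic outcomes independently. The averaged estimator is*
$$\bar\theta_n=\frac1{nK}\sum_{k=1}^K\sum_{t=1}^n\theta^k_t .$$

*Discussion.* In the logistic model, $\tilde y_t$ is Bernoulli with mean $h\big(x_t^\top\theta_{t-1}+a\|x_t\|^2(y_t-\tfrac12)\big)$, so the procedure is a randomized perceptron. One copy already gives the rate in our main theorem. Further copies average out the synthetic noise and improve the leading constant.

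### 3.2. Efficient randomized updates for canonical GLMs

The implicit stochastic approximation of Toulis et al. (2014) treats each observation as a sample from the model at the future iterate. Algorithm 1 makes such a draw for the synthetic outcome. It computes the ordinary implicit update, samples from the model there, and applies a rejection step.

**Algorithm 1.** One randomized implicit update.

1. Set $s\leftarrow a\|x_t\|^2$ and $z\leftarrow x_t^\top\theta_{t-1}+sy_t$.
2. Solve the scalar equation $u+sh(u)=z$.
3. Draw $\tilde y\sim P_u$ and accept it with probability $\exp\big(-s(\tilde y-h(u))^2/2\big)$. Repeat until a draw is accepted.
4. Set $\theta_t\leftarrow\theta_{t-1}+a(y_t-\tilde y)x_t$.

**Lemma 3.1.** *Algorithm 1 performs the update (3).*

*Proof.* The map $u\mapsto u+sh(u)$ is continuous and increasing. It is onto $\mathbb R$ because regular families are steep. For its root $u$,
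$$uy-s(y-h(u))^2/2=zy-sy^2/2-sh(u)^2/2 .$$
The accepted draw therefore has law $Q_{z,s}$. □

Steps 2 and 3 are scalar computations. The remaining work takes $O(Kp)$ operations per observation and $O(Kp)$ memory.

## 4. Statistical analysis

Let $\mathbb P$ be the law of the data and the iterates, and let $\mathbb P^*$ be the same law when $m=\theta^*$. The two differ only in the distribution of $\theta_0$, so
$$D:=\mathrm{KL}(\mathbb P\|\mathbb P^*)=\frac{\|m-\theta^*\|^2}{2a}.$$
We transfer bounds from $\mathbb P^*$ to $\mathbb P$ with the Donsker–Varadhan inequality: for every $\mathbb P$-integrable $X$,
$$\mathbb EX\le \mathrm{KL}(\mathbb P\|\mathbb P^*)+\log\mathbb E^*e^X. \tag{4}$$

**Lemma 4.1.** *Under $\mathbb P^*$, every $\theta_t$ has law $\mathcal N(\theta^*,aI)$. Moreover, for each single copy, the sequences*
$$\big(\theta_0,(x_1,y_1,\tilde y_1),\theta_1,\dots,\theta_n\big)\quad\text{and}\quad\big(\theta_n,(x_n,\tilde y_n,y_n),\theta_{n-1},\dots,\theta_0\big)$$
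*have the same law.*

*Proof.* Condition on $x_1\neq0$. The component of $\theta_0$ orthogonal to $x_1$ is independent of $x_1^\top\theta_0\sim\mathcal N(x_1^\top\theta^*,s_1)$ and is not changed by the update. The scalar $x_1^\top\theta_0$ moves by (2). By Theorem 2.1, $(\theta_0,x_1,y_1,\tilde y_1,\theta_1)$ has the same law as $(\theta_1,x_1,\tilde y_1,y_1,\theta_0)$. This is trivial when $x_1=0$. Applying this detailed balance relation to each step in turn reverses the whole path. □

Note that $z_t=x_t^\top\theta_{t-1}+s_ty_t=x_t^\top\theta_t+s_t\tilde y_t$ is the same in both directions of time.

### 4.1. Bias and stability

**Theorem 4.1.** *Consider any canonical GLM, any covariate distribution and any $a>0$. The divergence $\mathrm{KL}\big(\mathrm{law}(\theta_t)\,\|\,\mathcal N(\theta^*,aI)\big)$ is nonincreasing in $t$. For all $t$ and all positive semidefinite $A$,*
$$\|\mathbb E\theta_t-\theta^*\|\le\|m-\theta^*\|,$$
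$$\mathbb E\,(\theta_t-\theta^*)^\top A(\theta_t-\theta^*)\le 2a\operatorname{tr}A+2\|A\|\,\|m-\theta^*\|^2. \tag{5}$$

*Proof.* The iterates form a Markov chain with invariant law $\mathcal N(\theta^*,aI)$. By data processing the divergence is nonincreasing, and so it is at most $D$. Talagrand's (1996) inequality states that $W_2^2\big(\nu,\mathcal N(\theta^*,aI)\big)\le2a\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(\theta^*,aI)\big)$ for every law $\nu$. We can therefore write $\theta_t=\theta^*+\sqrt a\,N+r$, with $N$ standard normal and $\mathbb E\|r\|^2\le\|m-\theta^*\|^2$. Both bounds follow. □

The bias bound is a nonlinear counterpart of Lemma 4.2 of Toulis et al. (2014). It needs no moment condition on the covariates.

### 4.2. Finite-sample efficiency

We now consider the models of Table 1. In the logistic model put $L=1$ and $\bar\eta=+\infty$. In the Poisson model fix $L\ge1$ and put $\bar\eta=\log L$, so that predicted means are capped at $L$. For a set $\mathcal X$ of covariates, define
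$$\ell_x(\eta)=\mathrm{kl}\big(x^\top\theta^*,\min(\eta,\bar\eta)\big),\qquad \mathcal R_{\mathcal X}(\theta)=\mathbb E\big[1_{\mathcal X}(x)\,\ell_x(x^\top\theta)\big].$$

**Theorem 4.2.** *There are a constant $C_0$ depending only on $L$, and constants $c,C>0$ depending only on $K$ and $L$, with the following property. Let $n$, $p$, $a$, $m$, $\theta^*$ and the covariate distribution be arbitrary. Put*
$$\mathcal X=\Big\{x:\ 0<a\|x\|^2\le\frac{c}{\log(2n)},\ \ h(x^\top\theta^*)\le L\Big\}.$$
*Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\mathcal I=\mathbb E[1_{\mathcal X}(x)h'(x^\top\theta^*)xx^\top]$, and let $\lambda_{p+1}=0$. Then for every $j\in\{1,\dots,p\}$ with $an\lambda_{j+1}\le1$,*
$$\mathbb E\,\mathcal R_{\mathcal X}(\bar\theta_n)\le\Big(1+\frac{C_0}{\sqrt K}\Big)\frac{j}{2n}+C\Big(a\sum_{i>j}\lambda_i+\frac{\|m-\theta^*\|^2}{an}\Big). \tag{6}$$

The procedure does not use $\mathcal X$. Observations outside it are processed like all others, and they cannot spoil the bound on $\mathcal X$, however large they are. Taking $j=p$ gives the result stated in the abstract.

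**Corollary 4.1.** *In logistic regression with $\|x\|\le R$, let $a=c/(R^2\log(2n))$. Then*
$$\mathbb E\,\mathcal R(\bar\theta_n)\le\Big(1+\frac{C_0}{\sqrt K}\Big)\frac{p}{2n}+C_K\frac{R^2\|m-\theta^*\|^2\log(2n)}{n},$$
*where $C_0$ is absolute and $C_K$ depends only on $K$. The same bound holds for capped predictions in Poisson regression with $\|x\|\le R$ and true means at most $L$, with constants that also depend on $L$.*

The coefficient $1/2$ cannot be lowered. For a fixed nondegenerate design, the second term is $o(1/n)$ on neighborhoods of $m$ of radius $O(n^{-1/2})$, and there the local asymptotic minimax theorem gives the lower bound $p/2n$.

We use the following notation in the proof:
$$\varepsilon=\frac1{20\sqrt K},\qquad\delta=\frac\varepsilon8,\qquad\omega=n\,(2n)^{-\delta^2/c}.$$
For $x\in\mathcal X$ we write
$$s=a\|x\|^2,\qquad\eta^*=x^\top\theta^*,\qquad h_*=h(\eta^*),\qquad w=h'(\eta^*).$$
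The symbol $\mathbb E_x$ denotes integration over an independent covariate, restricted to $\mathcal X$. Constants $C_0$ depend only on $L$, constants $C$ depend only on $K$ and $L$, and both may change from line to line. Neither depends on $c$, which is chosen last.

On $\mathcal X$ we have $s\le2c$, so we may assume that $s$ is below any given constant depending on $K$ and $L$. We also have $e^{-\delta^2/s}\le\omega/n$, and $\omega\le2^{-\delta^2/c}$ once $c\le\delta^2$.

The first lemma charges all large errors in the linear predictor to the initial divergence $D$.

**Lemma 4.2.** *There are convex functions $G_x\ge0$, for $x\in\mathcal X$, such that*
$$\ell_x(\eta)+w|\eta-\eta^*|\le C\,G_x(\eta)\qquad\text{whenever }|\eta-\eta^*|\ge\varepsilon, \tag{7}$$
*and, for each copy,*
$$\sum_{t=1}^n\mathbb E\,\mathbb E_x\,G_x(x^\top\theta_t)\le2D+C_0\omega. \tag{8}$$

The second lemma shows that, under $\mathbb P^*$, small errors average out as fast as the Fisher information allows. No mixing time appears in it.

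**Lemma 4.3.** *There are a number $\sigma^2\in[1,1+C_0\varepsilon]$ and uniformly bounded functions $M_x$, for $x\in\mathcal X$, with*
$$|M_x(\Delta)-w\Delta|\le8w|\Delta|\,1\{|\Delta|>\varepsilon\}+C_0\omega/n, \tag{9}$$
*such that the following holds. Put $\bar M(x)=\frac1{nK}\sum_{k,t}M_x\big(x^\top(\theta^k_t-\theta^*)\big)$. For every measurable function $g$ of $x$ with $|g|\le\varepsilon/2$,*
$$\mathbb E^*\exp\Big(n\,\mathbb E_x[g\bar M]-\frac{\sigma^2}{2}\,n\,\mathbb E_x[wg^2]\Big)\le1. \tag{10}$$

*Proof of Theorem 4.2.* Let $\Pi$ be the projection onto the top $j$ eigenvectors of $\mathcal I$. Put
$$v=\Pi(\bar\theta_n-\theta^*),\qquad d=x^\top v,\qquad d'=x^\top(\bar\theta_n-\theta^*)-d.$$
Let $\phi$ be truncation to $[-1,1]$, and let $\rho(u)=\frac12\phi(u)^2+(|u|-1)_+$ be the Huber function, so that $\rho'=\phi$. Define
$$S=n\,\mathbb E\,\mathbb E_x[w\phi(d)^2],\qquad T=D+an\sum_{i>j}\lambda_i+\omega .$$

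*Step 1: reduction to $S$.* Convexity, (5) and the condition $an\lambda_{j+1}\le1$ give
$$\mathbb E\|v\|^2\le2aj+4aD,\qquad n\,\mathbb E\,\mathbb E_x[wd'^2]\le4T. \tag{11}$$
Since $G_x$ is convex, (7), (8) and (9) give
$$n\,\mathbb E\,\mathbb E_x\,G_x(x^\top\bar\theta_n)\le CT,\qquad n\,\mathbb E\,\mathbb E_x\big|\bar M-w(d+d')\big|\le CT. \tag{12}$$
If $|d+d'|\le\varepsilon$, then Proposition 3.1(a) and the subadditivity of $|\phi|$ give
$$\ell_x(x^\top\bar\theta_n)\le\tfrac12e^\varepsilon w\,\phi(d+d')^2\le\tfrac12e^\varepsilon w\big[(1+\varepsilon)\phi(d)^2+(1+1/\varepsilon)d'^2\big].$$
Otherwise (7) applies. Hence
$$n\,\mathbb E\,\mathcal R_{\mathcal X}(\bar\theta_n)\le\tfrac12e^\varepsilon(1+\varepsilon)S+CT. \tag{13}$$

*Step 2: a random test function.* We would like to take $g$ proportional to $\phi(x^\top v)$ in (10). Since $v$ depends on the data, we perturb it. Put $\beta=\varepsilon^2/\sigma^2$. Let $\zeta$ be independent of everything else, with law $\pi\propto e^{-U}$ on the range of $\Pi$, where
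$$U(u)=\beta\Big(n\,\mathbb E_x[w\rho(x^\top u)]+\frac{\varepsilon\|u\|^2}{2a}\Big).$$
Write $Z=x^\top\zeta$. The function $U$ is even and $(\beta\varepsilon/a)$-strongly convex. The variance inequality of Brascamp & Lieb (1976) therefore gives $\mathbb E_\zeta Z^2\le s/(\beta\varepsilon)$, which is at most $\varepsilon^2$ for small $s$. Integration by parts gives $\mathbb E[\zeta^\top\nabla U(\zeta)]=j$. Since $\phi(Z)^2\le Z\phi(Z)$, it follows that
$$\beta n\,\mathbb E_\zeta\,\mathbb E_x[w\phi(Z)^2]\le j. \tag{14}$$

Put $\tilde\phi(u)=\mathbb E_\zeta\,\phi(u+Z)$, which is odd in $u$. By the symmetry of $Z$, for $u\ge0$ it equals half the expected length of $[Z-u,Z+u]\cap[-1,1]$. This length lies between $2\phi(u)(1-|Z|)$ and $2\phi(u)$. Thus
$$(1-\varepsilon)\phi(u)\le\tilde\phi(u)\le\phi(u)\qquad(u\ge0). \tag{15}$$
Integrating the upper bound gives $\mathbb E_\zeta[\rho(u+Z)-\rho(Z)]\le\rho(u)$ for all $u$. So, for fixed $v$,
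$$\mathrm{KL}\big(\mathrm{law}(v+\zeta)\,\|\,\pi\big)=\mathbb E_\zeta[U(v+\zeta)-U(\zeta)]\le U(v).$$

Apply (10) with $g=\beta\phi(x^\top u)$ and integrate over $u\sim\pi$. The joint law of the trajectory under $\mathbb P$ and the point $u=v+\zeta$ has divergence at most $D+\mathbb EU(v)$ from $\mathbb P^*\otimes\pi$. We apply the Donsker–Varadhan inequality to this pair of measures and divide by $\beta$:
$$n\,\mathbb E\,\mathbb E_x[\tilde\phi(d)\bar M]\le\frac{\sigma^2}2\,\beta n\,\mathbb E\,\mathbb E_x[w\phi(d+Z)^2]+\frac{\mathbb EU(v)}\beta+\frac D\beta. \tag{16}$$

*Step 3: the terms of (16).* By (15),
$$\tilde\phi(d)(d+d')\ge(1-\varepsilon)\phi(d)^2-|\phi(d)d'|\ge(1-2\varepsilon)\phi(d)^2-d'^2/(4\varepsilon).$$
With (11) and (12), the left side of (16) is therefore at least $(1-2\varepsilon)S-CT$.

Next, $\phi(d+Z)^2\le(1+\varepsilon)\phi(Z)^2+(1+1/\varepsilon)\phi(d)^2$. By (14), the first term on the right of (16) is at most $\frac12\sigma^2(1+\varepsilon)j+\varepsilon S$.

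Finally,
$$(|d|-1)_+\le\big(|d+d'|-\tfrac12\big)_++\big(|d'|-\tfrac12\big)_+\le|d+d'|\,1\{|d+d'|>\varepsilon\}+d'^2.$$
By (7), (11) and (12), this gives $\mathbb EU(v)/\beta\le S/2+\varepsilon j+CT$.

Combining the three estimates,
$$\big(\tfrac12-3\varepsilon\big)S\le\big(\tfrac12\sigma^2(1+\varepsilon)+\varepsilon\big)j+CT.$$
Since $\varepsilon\le1/20$, we obtain $S\le(1+C_0\varepsilon)j+CT$. Insert this in (13), and choose $c$ so small that the resulting term $C\omega$ is at most $\varepsilon$. This proves (6). □

## 5. Examples

### 5.1. Univariate logistic model

For $p=1$, $|x|\le1$ and $|m-\theta^*|\le1$, Corollary 4.1 gives risk $O(\log(2n)/n)$. The deterministic updates are polynomially worse on this class.

**Proposition 5.1.** *Consider either update in (1) for the logistic model with $p=1$. There is an absolute $c_1>0$ with the following property. For all large $n$ and every $a>0$, there are $\theta_0,\theta^*$ with $|\theta_0-\theta^*|\le1$ and a covariate distribution on $[0,1]$ for which the average of $\theta_1,\dots,\theta_n$ has expected excess risk at least $c_1n^{-2/3}$.*

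*Proof.* Put $s=n^{-1/3}$. Both updates satisfy $|\theta_t-\theta_{t-1}|\le a|x_t|$.

Suppose $a\le s$. Take $\theta_0=0$ and $\theta^*=1$. Let $x=1$ with probability $s^2/4$, and $x=0$ otherwise. The average has expected absolute value at most $ans^2/4\le1/4$, so it is at most $1/2$ with probability at least $1/2$. The risk is then at least a constant times $s^2$.

Suppose $a>s$. Take $x\equiv\sqrt{s/a}$ and $\theta_0=\theta^*=1/x$. Put $\Delta_t=x(\theta_t-\theta^*)$ and $f(\Delta)=h(1+\Delta)-h(1)$, and write $\langle F\rangle=n^{-1}\sum_{t<n}\mathbb EF(\Delta_t)$. For both updates,
$$\Delta_t-\Delta_{t-1}=s\big(y_t-h(1)-f(\Delta_{t-1})\big)+O(s^2).$$
Summing the increments of $\Delta_t^6$ gives
$$\mathbb E\Delta_n^6\le ns\,\big\langle-6\Delta^5f+O(s)\,(|\Delta|^5+\Delta^4+s^4)\big\rangle .$$
The function $\Delta^5f(\Delta)$ is at least a constant times $\min(\Delta^6,|\Delta|^5)$. For small $s$, the expression in angle brackets is therefore at most $-s\Delta^4+O(s^3)$. Hence $\langle\Delta^4\rangle=O(s^2)$ and $\mathbb E\Delta_n^6=O(s)$.

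Summing the increments of $\Delta_t^2$ now gives $2\langle\Delta f\rangle=sh'(1)+O(s^{3/2})$, so $\langle\Delta^2\rangle=s/2+O(s^{3/2})$. Summing (1) itself gives $\langle f\rangle=O(s^2)$. By Taylor's formula,
$$h'(1)\langle\Delta\rangle=-\tfrac14h''(1)\,s+O(s^{3/2}).$$
Since $h''(1)\ne0$, the averaged linear predictor has bias of order $s$. By Jensen's inequality, the risk is at least a constant times $s^2$. □

The univariate model also explains the logarithm in Theorem 4.2. If $x\equiv1$, the chain (3) stays in $\theta_0+a\mathbb Z$, and its average converges to the mean of a discrete normal law. By (18) below, this mean differs from $\theta^*$ by a periodic function of $\theta_0$ with amplitude about $4\pi e^{-2\pi^2/a}$ for small $a$. A risk near $1/n$ therefore requires $a=O(1/\log n)$ for this procedure.

### 5.2. Multivariate logistic model

When $\lambda_p>0$, one restart makes the start-up term of second order. Suppose $\|x\|\le R$ and $\|\theta^*\|\le B$. Apply Corollary 4.1 to $n_1$ observations with center $0$. Project the result $\bar\theta$ onto the ball of radius $B$, and use the projection as the center $m$ for $n_2$ further observations.

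By Proposition 3.1(a),
$$\mathrm{kl}(\eta^*,\eta^*+\Delta)\ge w\big(e^{-|\Delta|}-1+|\Delta|\big)\ge \frac{w\Delta^2}{2+|\Delta|}.$$
So $\mathcal R(\bar\theta)\ge\lambda_pr^2/(2+Rr)$, where $r=\|\bar\theta-\theta^*\|$. The right side increases in $r$, and $\|m-\theta^*\|\le\min(r,2B)$. Hence $\|m-\theta^*\|^2\le(2+2RB)\,\mathcal R(\bar\theta)/\lambda_p$, and the final risk is at most
$$\Big(1+\frac{C_0}{\sqrt K}\Big)\frac{p}{2n_2}+C_K\,\frac{(1+RB)R^2\log(2n_2)}{\lambda_pn_2}\cdot\frac{p+R^2B^2\log(2n_1)}{n_1}.$$

Theorem 4.2 is also useful when $p\gg n$. Suppose $\lambda_i\le i^{-\nu}$ with $\nu>1$. Take $m=0$, $a=n^{-1/(\nu+1)}$ and $j=\min(p,\lceil n^{1/(\nu+1)}\rceil)$. Once $aR^2\le c/\log(2n)$, the bound (6) gives risk $O\big((1+B^2)\,n^{-\nu/(\nu+1)}\big)$, uniformly in $p$.

## 6. Conclusion

Replacing the fitted mean in implicit SGD by a synthetic outcome makes the iterates reversible around the true parameter. This gives stability at every learning rate in every canonical GLM. In logistic and Poisson regression it also gives a one-pass estimator whose risk is that of the MLE, up to a factor near one and a start-up term, with no dependence on conditioning.

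The results have limits. They use correct specification, and some such assumption is to be expected: in misspecified logistic regression, estimators confined to a ball of radius $B$ cannot attain the rate $1/n$ with a constant polynomial in $RB$ (Hazan et al., 2014). The risk bound holds in expectation, and it covers only covariates with $a\|x\|^2\le c/\log(2n)$. We have not optimized the constants, including their growth in $L$, and we have not evaluated the procedure numerically.

## Proof for Lemma 4.2

*Definition of $G_x$.* Let $G_x=G^++G^-$, where
$$G^+(\eta)=\int_{\eta^*+7\delta}^{\eta}\big[\min\{h(u-\delta),3L\}-h(\eta^*+\delta)\big]du\qquad(\eta\ge\eta^*+7\delta),$$
$$G^-(\eta)=\int_{\eta}^{\eta^*-7\delta}\big[h(\eta^*-\delta)-h(u+\delta)\big]du\qquad(\eta\le\eta^*-7\delta),$$
and each function is zero elsewhere. Both are convex. The first is nondecreasing and the second is nonincreasing.

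*Proof of (7).* By Proposition 3.1(a), $h(\eta^*+1)\le3L$, and both integrands are at least $5\delta e^{-6\delta}w\ge\delta w$. So $G_x(\eta)\ge\delta w|\eta-\eta^*|/8$ when $|\eta-\eta^*|\ge8\delta=\varepsilon$.

For $|u-\eta^*|\le7\delta$ we have $|h(u)-h_*|\le w$. For $\eta^*+7\delta\le u\le\bar\eta$ we have $h(u-\delta)\le L$ and
$$h(u)-h_*\le w+h(u)-h(\eta^*+2\delta)\le w+e^\delta\big[h(u-\delta)-h(\eta^*+\delta)\big].$$
The mirror inequality holds for $u\le\eta^*-7\delta$. Integrating gives $\ell_x(\eta)\le w|\eta-\eta^*|+2G_x(\eta)$, and (7) follows.

*An entropy bound.* For $x\in\mathcal X$, let $z\mapsto\hat z$ be a map with $|\hat z-z|\le|z-\eta^*|+1$, and put
$$\Lambda_x(z,y)=\log\frac{Q_{\hat z,s}(y)}{Q_{z,s}(y)}=(\hat z-z)y-\int_z^{\hat z}h_s(u)\,du .$$
Put $\Lambda_x=0$ for $x\notin\mathcal X$. Given the past and $(x_t,y_t)$, the variable $\exp\Lambda_{x_t}(z_t,\tilde y_t)$ has mean one. Lemma 4.1, applied to $n+1$ steps, exchanges $y_t$ and $\tilde y_t$. Hence $\mathbb E^*\exp\sum_{t\le n+1}\Lambda_{x_t}(z_t,y_t)=1$.

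Each term is $\mathbb P$-integrable. Indeed, under $\mathbb P^*$ the variables $y_t$ and $z_t-x_t^\top\theta^*$ have all exponential moments, uniformly over $x_t\in\mathcal X$, and $d\mathbb P/d\mathbb P^*$ is square integrable. By (4),
$$\sum_{t=1}^{n+1}\mathbb E\,\Lambda_{x_t}(z_t,y_t)\le D. \tag{17}$$
We use (17) twice. In each case we fix $\eta$, let $z=\eta+sy$ with $y\sim P_{\eta^*}$, and bound $\mathbb E_y\Lambda_x(z,y)$ from below. We assume $s\le\delta^2$ and $s(3L+1)\le\delta$. Proposition 3.1(c) then gives
$$\min\{h(u-\delta),3L\}\le h_s(u)\le h(u).$$

*Errors above $\eta^*$.* Let $z_0=\eta^*+6\delta$ and $\hat z=z-r(z)$, where
$$r(z)=\frac s\delta\log\big(1+e^{\delta(z-z_0)/s}\big).$$
This function satisfies
$$(z-z_0)_+\le r(z)\le(z-z_0)_++\delta,\qquad r(z)\le \delta e^{\delta(z-z_0)/s},\qquad 0\le r'\le(\delta/s)\,r .$$
By the last property, $r(\eta+sy)e^{-\delta y}$ is nonincreasing in $y$. It therefore has nonpositive covariance with $y$ under $P_{\eta^*+\delta}$, which means that $\mathbb E_y[r(z)y]\le h(\eta^*+\delta)\,\mathbb E_y\,r(z)$. Thus
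$$\mathbb E_y\Lambda_x\ge\mathbb E_y\Gamma(z),\qquad\Gamma(z)=\int_{z-r(z)}^z\big[h_s(u)-h(\eta^*+\delta)\big]du .$$

If $z\ge\eta^*+5\delta$, then $\eta^*+4\delta\le z-r(z)\le z_0$. The integrand is nonnegative, and $\Gamma(z)\ge G^+(z)$. If $z<\eta^*+5\delta$, then $G^+(z)=0$ and $\Gamma(z)\ge-3L\,r(z)\ge-3Le^{-\delta^2/s}$. Since $z\ge\eta$,
$$\mathbb E_y\Lambda_x\ge G^+(\eta)-3L\omega/n .$$

*Errors below $\eta^*$.* Let $z_1=\eta^*-6\delta$ and $\hat z=z+r(z)$, where now $r(z)=(s/\delta)\log\big(1+e^{\delta(z_1-z)/s}\big)$. The same covariance argument under $P_{\eta^*-\delta}$ gives
$$\mathbb E_y\Lambda_x\ge\mathbb E_y\Gamma(z),\qquad\Gamma(z)=\int_z^{z+r(z)}\big[h(\eta^*-\delta)-h_s(u)\big]du .$$

If $z\le\eta^*-5\delta$, then $z_1\le z+r(z)\le\eta^*-4\delta$, and so $\Gamma(z)\ge G^-(z-\delta)$. If $z>\eta^*-5\delta$, then $G^-(z-\delta)=0$, and $h_s(u)\le h(z+\delta)\le3Le^{z-z_1}$ on the range of integration. In that case
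$$\Gamma(z)\ge-3Le^{-(\delta/s-1)(z-z_1)}\ge-9Le^{-\delta^2/s}.$$
By Jensen's inequality and $sh_*\le\delta$, we have $\mathbb E_yG^-(z-\delta)\ge G^-(\eta)$. Hence
$$\mathbb E_y\Lambda_x\ge G^-(\eta)-9L\omega/n .$$

The pair $(x_t,y_t)$ is independent of $\theta_{t-1}$. Inserting the two lower bounds in (17), with $\eta=x_t^\top\theta_{t-1}$, and adding the results proves (8). □

## Proof for Lemma 4.3

We construct a function of the new error and the synthetic outcome. It has conditional mean zero forward in time, and conditional mean about $w\Delta$ backward in time. Fix $x\in\mathcal X$, assume $s\le\varepsilon^2$, and put $\gamma(\Delta)=e^{-\Delta^2/2s}$.

*Step 1: a difference equation.* Let $\alpha(\Delta)$ be the mean of the distribution proportional to $\gamma$ on $\Delta+s\mathbb Z$. It is $s$-periodic. Poisson summation gives
$$\alpha(\Delta)=\frac{4\pi\sum_{l\ge1}l\,e^{-2\pi^2l^2/s}\sin(2\pi l\Delta/s)}{1+2\sum_{l\ge1}e^{-2\pi^2l^2/s}\cos(2\pi l\Delta/s)}, \tag{18}$$
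so $|\alpha|\le e^{-1/s}$. With $\Delta_i=\Delta+is$, define $q_0$ by
$$(q_0\gamma)(\Delta)=\sum_{i\ge1}\big(\Delta_i-\alpha(\Delta)\big)\gamma(\Delta_i)=-\sum_{i\le0}\big(\Delta_i-\alpha(\Delta)\big)\gamma(\Delta_i).$$
Then $(q_0\gamma)(\Delta-s)-(q_0\gamma)(\Delta)=(\Delta-\alpha(\Delta))\gamma(\Delta)$. We claim that
$$|q_0(\Delta)-1|\le2|\Delta|+3\sqrt s. \tag{19}$$

For $\Delta\ge0$, use the first sum. The series $\sum_{i\ge1}\Delta_i\gamma(\Delta_i)$ is a Riemann sum for $s^{-1}\int_\Delta^\infty u\gamma(u)\,du=\gamma(\Delta)$. Its error is at most the total variation of $u\gamma(u)$ on $[\Delta,\infty)$. Since that function is unimodal on $[0,\infty)$, the error is at most
$$2\sup_{u\ge\Delta}u\gamma(u)\le2(\Delta+\sqrt s)\gamma(\Delta).$$
The terms containing $\alpha$ contribute at most $e^{-1/s}\gamma(\Delta)\sum_{i\ge0}e^{-i^2s/2}\le\sqrt s\,\gamma(\Delta)$. For $\Delta<0$, apply the same argument to the second sum. This proves (19).

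Let $\chi$ equal one on $[-2\varepsilon,2\varepsilon]$, vanish outside $[-3\varepsilon,3\varepsilon]$, and be linear in between. Put $q=\chi q_0$ and
$$V(\Delta)=\frac{(q\gamma)(\Delta-s)-(q\gamma)(\Delta)}{\gamma(\Delta)}=\chi(\Delta-s)\big(\Delta-\alpha(\Delta)\big)+\big(\chi(\Delta-s)-\chi(\Delta)\big)q_0(\Delta).$$
Both $q$ and $V$ vanish for $|\Delta|\ge4\varepsilon$. By (19),
$$|q|\le1+9\varepsilon,\qquad|V|\le7\varepsilon,\qquad|V(\Delta)-\Delta|\le e^{-1/s}\ \text{ for }|\Delta|\le\varepsilon. \tag{20}$$

*Step 2: the two conditional means.* Define
$$\Psi_x(\Delta,y)=\big[\tau(y)V(\Delta)-(y-h_*)q(\Delta)\big]\,1\{\Delta+sy\le1\},$$
and let $M_x(\Delta)=\mathbb E_y\Psi_x(\Delta,y)$ with $y\sim P_{\eta^*}$.

Without the indicator, $M_x$ would equal $wV$. On the support of $q$ and $V$, the indicator fails only if $y\ge1/(2s)$, and this changes the mean by at most $C_0e^{-1/(2s)}$. With (20), this proves (9).

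Now fix $z$ and put $\xi=z-\eta^*$. Then $Q_{z,s}(y)\propto P_{\eta^*}(y)\gamma(\xi-sy)$. The function $F(y)=(q\gamma)(\xi-sy)$ satisfies $F(y+1)-F(y)=(V\gamma)(\xi-sy)$. Along $\Delta=\xi-sy$, the indicator in $\Psi_x$ depends only on $\xi$. Proposition 3.1(b) therefore gives
$$\sum_yQ_{z,s}(y)\,\Psi_x(\xi-sy,y)=0. \tag{21}$$

*Step 3: moment bounds.* By (20), $|\Psi_x(\Delta,y)|\le Y:=7\varepsilon\tau(y)+(1+9\varepsilon)|y-h_*|$. We have
$$\mathbb E_yY^2\le(1+C_0\varepsilon)w,\qquad\mathbb E_y[Y^2e^{Y+y}]\le C_0w. \tag{22}$$
The first bound follows from $\mathbb E_y\tau^2\le Lw$ and Minkowski's inequality. In the logistic model the second follows from the first, because $Y$ and $y$ are bounded. In the Poisson model it follows from $Y\le2(y+h_*)$ and $w=h_*\le L$.

Use $e^u\le1+u+\frac12u^2e^{|u|}$ and $e^{\varepsilon Y}\le1+\varepsilon e^Y$. For all $\Delta$ and all $|r|\le\varepsilon$, (22) gives
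$$\mathbb E_y\,e^{-r\Psi_x(\Delta,y)}\le1-rM_x(\Delta)+\tfrac12(1+C_0\varepsilon)r^2w. \tag{23}$$

If $\Psi_x(\xi-sy,y)\ne0$ for some $y$, then $-4\varepsilon\le\xi\le1$. For such $\xi$, Jensen's inequality in the denominator gives
$$Q_{z,s}(y)=\frac{P_{\eta^*}(y)\,e^{\xi y-sy^2/2}}{\sum_{i}P_{\eta^*}(i)\,e^{\xi i-si^2/2}}\le C_0e^yP_{\eta^*}(y).$$
By (21) and (22), for all $z$ and all $|r|\le1$,
$$\sum_yQ_{z,s}(y)\,e^{r\Psi_x(\xi-sy,y)}\le1+C_0r^2w. \tag{24}$$

*Step 4: forward and backward martingales.* Put $\|g\|^2=\mathbb E_x[wg^2]$ and
$$H(\theta)=\mathbb E_x\big[g\,M_x(x^\top(\theta-\theta^*))\big],\qquad X^k_t=g(x_t)\,\Psi_{x_t}\big(x_t^\top(\theta^k_t-\theta^*),\tilde y^k_t\big),$$
with $X_t^k=0$ if $x_t\notin\mathcal X$. Then $n\,\mathbb E_x[g\bar M]=A+B$, where
$$A=\frac1K\sum_{k,t}X^k_t,\qquad B=\frac1K\sum_kB^k,\qquad B^k=\sum_{t=1}^n\big(H(\theta^k_t)-X^k_t\big).$$

Given the past and $(x_t,y_t)$, the $K$ synthetic outcomes are independent, and $x_t^\top(\theta^k_t-\theta^*)=z^k_t-x_t^\top\theta^*-s_t\tilde y^k_t$. By (24), the conditional mean of $\exp\big(\sum_kX^k_t/(\varepsilon K)\big)$ is at most
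$$\Big(1+\frac{C_0g^2w}{\varepsilon^2K^2}\Big)^K\le1+\frac{C_0'\,g^2w}{\varepsilon^2K},$$
evaluated at $x_t$. Here we used $g^2w\le\varepsilon^2L$. Averaging over $x_t$ and iterating,
$$\mathbb E^*e^{A/\varepsilon}\le\exp\Big(\frac{C_0\,n\|g\|^2}{\varepsilon^2K}\Big).$$

By Lemma 4.1, under $\mathbb P^*$ the variable $B^k$ has the law of
$$\sum_{t=1}^n\Big[H(\theta_{t-1})-g(x_t)\,\Psi_{x_t}\big(x_t^\top(\theta_{t-1}-\theta^*),y_t\big)\Big],$$
where the second term is again zero if $x_t\notin\mathcal X$. The pair $(x_t,y_t)$ is independent of the past. Apply (23) with $r=g(x_t)/(1-\varepsilon)$, average over $x_t$, and use $1+u\le e^u$. This bounds $\mathbb E^*e^{B^k/(1-\varepsilon)}$ for each $k$. Jensen's inequality over $k$ then gives
$$\mathbb E^*e^{B/(1-\varepsilon)}\le\exp\Big(\frac{(1+C_0\varepsilon)\,n\|g\|^2}{2(1-\varepsilon)^2}\Big).$$

By Hölder's inequality with exponents $1/\varepsilon$ and $1/(1-\varepsilon)$,
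$$\log\mathbb E^*e^{A+B}\le n\|g\|^2\Big(\frac{C_0}{\varepsilon K}+\frac{1+C_0\varepsilon}{2(1-\varepsilon)}\Big).$$
Since $1/(\varepsilon K)=400\varepsilon$, this proves (10). □
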